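\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}_1}
\newcommand{\DD}{\mathcal{D}}

\begin{document}

\title{A short proof of wavelet-based neural approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error estimate of Hur, Lim and Lim for wavelet-based neural networks. The proof is one induction, whose step is the inequality $2ab\le a^2+b^2$. It uses no kernel estimates, frame theory or random sampling, and it applies to every square-integrable activation function. The estimate requires the wavelets to be normalized in $L^2$, or equivalently a factor equal to their common norm. This factor is missing from the original statement. We show by a spline example that the statement is false without it, and that with it the estimate is optimal up to a constant depending only on the dimension.
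\end{abstract}

\section{Introduction}

The universal approximation theorems \cite{Cybenko,HSW} guarantee that shallow neural networks can approximate continuous functions on compact sets, but do not say how many nodes are needed. Wavelets offer one way to answer this question. If each wavelet is a small network, then a short wavelet sum is a network of controlled size. Shaham, Cloninger and Coifman \cite{SCC} developed this approach for ReLU networks, and Frischauf, Scherzer and Shi \cite{FSS} for radial quadratic networks.

Hur, Lim and Lim \cite{HLL} extended it to all twice-differentiable $\sigma:\RR^d\to\RR$ such that
\begin{equation}\label{eq:hyp}
\int_{\RR^d}\sigma=1,\qquad \sigma(-x)=\sigma(x),\qquad
\|\nabla^j\sigma(x)\|\le\frac{C'}{(c^{-1}+\|x\|^d)^{1+\epsilon+j/d}}\quad(j=0,1,2),
\end{equation}
where $c,C',\epsilon$ are positive constants. Let $\LL$ be the space of absolutely summable expansions in the wavelets generated by $\sigma$ (see Section~\ref{sec:pre}). Their main result \cite[Theorem~1.1]{HLL} asserts that for every $f\in\LL$ and $N\in\NN$ there is a network $\Psi$ with $2N$ nodes such that
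\begin{equation}\label{eq:printed}
\|\Psi-f\|_{L^2}\le\|f\|_{\LL}(N+1)^{-1/2}.
\end{equation}
Their proof verifies four conditions on averaging kernels, applies a frame theorem on spaces of homogeneous type \cite{DH}, and then quotes the convergence theorem for the orthogonal greedy algorithm \cite[Theorem~2.1]{BCDD}.

One point in this statement needs correction. The greedy theorem is stated for vectors of norm one, whereas every wavelet in \cite{HLL} has norm
\begin{equation}\label{eq:kappa}
\kappa=\kappa_\sigma:=\big\|\sigma-\tfrac12\sigma(2^{-1/d}\,\cdot)\big\|_{L^2}.
\end{equation}
The $\LL$-norm with respect to the normalized wavelets is $\kappa\|f\|_{\LL}$. We prove the theorem with this normalization, keeping the number of nodes, the rate and the constant, and assuming none of \eqref{eq:hyp}.

\begin{theorem}\label{thm:main}
Let $\sigma\in L^2(\RR^d)$ be nonzero. For every $f\in\LL$ and every $N\in\NN$, there is a W$\vec B$-Net $\Psi$ with activation function $\sigma$ and $2N$ nodes such that
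\begin{equation}\label{eq:main}
\|\Psi-f\|_{L^2}\le\kappa\,\|f\|_{\LL}\,(N+1)^{-1/2}.
\end{equation}
\end{theorem}

The bound for $j=0$ in \eqref{eq:hyp} implies $\sigma\in L^2(\RR^d)$, so all the activation functions of \cite[Theorem~1.1]{HLL} are covered. Our second result describes what happens if the factor $\kappa$ is left out. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:factor}
\begin{enumerate}
\item[\rm(i)] Let $\sigma\in L^2(\RR^d)$ be nonzero and let $f\in\LL$. If $\kappa\le1$, then \eqref{eq:printed} can be achieved for every $N$. For any value of $\kappa$, it can be achieved for all $N\ge N_0(\sigma,f)$.
\item[\rm(ii)] For each $d\ge1$ there are a constant $c_d>0$ and activation functions satisfying \eqref{eq:hyp}, with $\kappa$ arbitrarily large, that have the following property. For every $N\in\NN$ there is a nonzero $f\in\LL$ such that all W$\vec B$-Nets $\Psi$ with $2N$ nodes satisfy
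\[
\|\Psi-f\|_{L^2}\ge c_d\,\kappa\,\|f\|_{\LL}\,N^{-1/2}.
\]
In particular, once $c_d\kappa\ge1$, the assertion \eqref{eq:printed} fails for every $N$.
\end{enumerate}
\end{theorem}

The idea of the proof of Theorem~\ref{thm:main} is to approximate the multiples $f,2f,3f,\dots$ in turn. Each new copy of $f$ can be offset by one new wavelet, at a fixed cost in squared error. Thus $(N+1)f$ is approximated with an error of order $\sqrt{N+1}$, and we divide by $N+1$.

This argument has classical roots. After rescaling, the construction is a relaxed greedy algorithm, in the line of Jones \cite{Jones} and Barron \cite{Barron}. The closest earlier proof is that of Barron, Cohen, Dahmen and DeVore \cite[Theorem~2.2]{BCDD}. Tracking a sum whose squared norm grows linearly is the device of Novikoff's perceptron proof \cite{Novikoff}. Our simplification is in the analysis, which reaches the exact bound \eqref{eq:main} with no averaging, limiting argument or auxiliary recurrence.

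Section~\ref{sec:pre} contains the definitions, and Section~\ref{sec:approx} the whole proof of Theorem~\ref{thm:main}. We prove Theorem~\ref{thm:factor} in Section~\ref{sec:factor}, treat a change of activation function in Section~\ref{sec:nonsmooth}, and conclude in Section~\ref{sec:conclusion}. The appendix compares our proof with the earlier ones.

\section{Preliminary}\label{sec:pre}

All functions and coefficients are real. The following definitions are those of \cite{HLL}.

\subsection{Neural networks}

\begin{definition}
A scalar-weight vector-bias network, or W$\vec B$-Net, with activation function $\sigma:\RR^d\to\RR$ and $M$ nodes is a function
\[
\Psi(x)=\sum_{n=1}^{M}\alpha_n\,\sigma(\gamma_nx+\vec\theta_n),
\qquad \alpha_n,\gamma_n\in\RR,\quad\vec\theta_n\in\RR^d.
\]
\end{definition}

Since $\alpha_n=0$ is allowed, this includes networks with fewer than $M$ nodes.

\subsection{Wavelet expansions}

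\begin{definition}
Let $\sigma\in L^2(\RR^d)$ and $\Lambda=\{(k,b):k\in\ZZ,\ b\in2^{-k/d}\ZZ^d\}$. For $(k,b)\in\Lambda$, put
\begin{equation}\label{eq:psi}
\psi_{k,b}(x)=2^{k/2}\sigma\big(2^{k/d}(x-b)\big)-2^{k/2-1}\sigma\big(2^{(k-1)/d}(x-b)\big).
\end{equation}
The space $\LL=\LL(\sigma)$ consists of the $f\in L^2(\RR^d)$ for which
\[
\|f\|_{\LL}:=\inf\Big\{\sum_{\Lambda}|c_{k,b}|\ :\ f=\sum_{\Lambda}c_{k,b}\psi_{k,b}\ \text{ in }L^2\Big\}<\infty.
\]
\end{definition}

Since $\psi_{k,b}(x)=2^{k/2}\psi_{0,0}(2^{k/d}(x-b))$, a change of variables gives $\|\psi_{k,b}\|_{L^2}=\kappa$ for all $(k,b)$. The second term in \eqref{eq:kappa} has norm $2^{-1/2}\|\sigma\|_{L^2}$, so
\begin{equation}\label{eq:kappabound}
(1-2^{-1/2})\|\sigma\|_{L^2}\le\kappa\le(1+2^{-1/2})\|\sigma\|_{L^2}.
\end{equation}
In particular, $\kappa>0$ when $\sigma\ne0$.

\section{Wavelet-based neural approximation}\label{sec:approx}

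\subsection{Main result}

\begin{prop}\label{prop:multiples}
Let $\sigma\in L^2(\RR^d)$ be nonzero, let $f\in\LL$, and put $B=\kappa\|f\|_{\LL}$. For every integer $n\ge0$ there is a linear combination $s_n$ of at most $n$ wavelets such that
\[
\|(n+1)f-s_n\|_{L^2}^2\le(n+1)B^2.
\]
\end{prop}

The proposition is proved in Section~\ref{subsec:proof}. The theorem follows at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Psi=s_N/(N+1)$. Then $\|\Psi-f\|_{L^2}\le B(N+1)^{-1/2}$. By \eqref{eq:psi} each wavelet uses two nodes, so $\Psi$ is a W$\vec B$-Net with $2N$ nodes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:multiples}}\label{subsec:proof}

Norms and inner products are those of $L^2$. We may assume $f\ne0$. Let $\DD$ be the set of unit vectors $\psi_{k,b}/\kappa$, and write $m(u)=\sup_{g\in\DD}|\langle u,g\rangle|$. Estimating the expansions of $f$ term by term gives
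\begin{equation}\label{eq:dual}
\|f\|\le B\qquad\text{and}\qquad\langle u,f\rangle\le B\,m(u)\quad\text{for all }u\in L^2.
\end{equation}
By the first inequality we can take $s_0=0$. Given $s_{n-1}$, put $u=(n+1)f-s_{n-1}$, so that $\|u-f\|^2\le nB^2$. By the second inequality, $2\langle u,f\rangle\le B^2+m(u)^2$. Hence
\begin{align*}
\inf_{g\in\DD}\|u-\langle u,g\rangle g\|^2=\|u\|^2-m(u)^2
&\le\|u\|^2-2\langle u,f\rangle+B^2\\
&=\|u-f\|^2-\|f\|^2+B^2<(n+1)B^2.
\end{align*}
Choose $g\in\DD$ with $\|u-\langle u,g\rangle g\|^2<(n+1)B^2$, and set $s_n=s_{n-1}+\langle u,g\rangle g$. \qed

\section{The normalizing factor}\label{sec:factor}

\begin{proof}[Proof of Theorem~\ref{thm:factor}\,{\rm(i)}]
The case $\kappa\le1$ is contained in Theorem~\ref{thm:main}. For general $\kappa$ and $f\ne0$, fix an absolutely summable expansion of $f$. Choose a partial sum $h$, with $M\ge1$ terms, such that $\kappa\|f-h\|_{\LL}\le\frac12\|f\|_{\LL}$. For $N\ge2M$, apply Theorem~\ref{thm:main} to $f-h$ with $N-M$ in place of $N$, and add $h$ to the resulting network. The sum has $2N$ nodes, and its error is at most
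\[
\tfrac12\|f\|_{\LL}(N-M+1)^{-1/2}\le\|f\|_{\LL}(N+1)^{-1/2}.\qedhere
\]
\end{proof}

For part (ii) we count breakpoints, a standard way to obtain lower bounds for splines and piecewise polynomial networks (see, for example, \cite{Yarotsky}).

\begin{proof}[Proof of Theorem~\ref{thm:factor}\,{\rm(ii)}]
\textbf{The activation function.}
Let $\beta$ be the centered cubic B-spline, that is, the fourfold convolution of the indicator function of $[-\frac12,\frac12]$. It is an even $C^2$ function with integral one and support $[-2,2]$, and $\beta(0)>0$. It is piecewise cubic with five breakpoints. Here and below, ``cubic'' means of degree at most three. Put
\[
\varphi(x)=\prod_{i=1}^d\beta(x_i),\qquad w(x)=\varphi(x)-\tfrac12\varphi(2^{-1/d}x),\qquad
\sigma(x)=\lambda^d\varphi(\lambda x)\quad(\lambda\ge8).
\]
Then $\sigma$ is even, $C^2$ and compactly supported, with integral one, so it satisfies \eqref{eq:hyp}. Moreover,
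\[
\psi_{0,b}(x)=\lambda^dw(\lambda(x-b)),\qquad\kappa=\lambda^{d/2}\|w\|_{L^2}.
\]
Since $w(0)>0$, we have $\kappa\to\infty$ as $\lambda\to\infty$.

\smallskip
\textbf{The error on one wavelet.}
The function $w$ vanishes outside $Q=(-4,4)^d$. Let $P$ be the closed subspace of $L^2(Q)$ formed by the cubics in $x_1$ whose coefficients are square-integrable functions of the other variables. On every line parallel to the $x_1$-axis, $w$ and $\partial_1w$ vanish at $x_1=\pm4$. A cubic with two double zeros is zero, so $w\notin P$. Therefore
\[
\delta:=\inf_{p\in P}\|w-p\|_{L^2(Q)}>0,
\]
and $\delta$ depends only on $d$.

\smallskip
\textbf{Counting breakpoints.}
Let $e_1=(1,0,\dots,0)$ and
\[
f=\sum_{j=1}^{20N}\psi_{0,je_1},\qquad\text{so that}\qquad\|f\|_{\LL}\le20N.
\]
The $j$th term vanishes outside the open cube $Q_j=je_1+\lambda^{-1}Q$. As $\lambda\ge8$, these cubes have disjoint projections onto the $x_1$-axis. In particular, $f\ne0$.

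Let $\Psi$ be any W$\vec B$-Net with $2N$ nodes. Each node is piecewise cubic in $x_1$, with at most five breakpoints, and these do not depend on the other variables. Thus at least $10N$ of the $20N$ projections contain no breakpoint. On each corresponding cube, $\Psi$ is cubic in $x_1$, and the substitution $y=\lambda(x-je_1)$ gives
\[
\int_{Q_j}|f-\Psi|^2\,dx=\lambda^d\int_Q\big|w(y)-\lambda^{-d}\Psi(je_1+y/\lambda)\big|^2\,dy\ge\lambda^d\delta^2.
\]
Summing over these cubes, we obtain
\[
\|\Psi-f\|_{L^2}\ge\lambda^{d/2}\delta\sqrt{10N}\ge c_d\,\kappa\,\|f\|_{\LL}N^{-1/2},
\qquad c_d:=\frac{\delta}{\sqrt{40}\,\|w\|_{L^2}}.\qedhere
\]
\end{proof}

\section{Neural networks with non-smooth activation functions}\label{sec:nonsmooth}

Theorem~\ref{thm:main} applies directly to a non-smooth activation function $\sigma^\dagger$ and its own space $\LL(\sigma^\dagger)$. As in \cite[Section~4]{HLL}, one may instead use $\sigma^\dagger$ to approximate functions in the space generated by another function $\sigma$. The comparison of wavelets used there gives the following.

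\begin{corollary}\label{cor:nonsmooth}
Let $\sigma,\sigma^\dagger\in L^2(\RR^d)$ be nonzero, let $f\in\LL(\sigma)$, and let $A>\|f\|_{\LL(\sigma)}$. For every $N\in\NN$ there is a W$\vec B$-Net $\Psi$ with activation function $\sigma^\dagger$ and $2N$ nodes such that
\[
\|\Psi-f\|_{L^2}\le A\Big(\kappa_{\sigma^\dagger}(N+1)^{-1/2}+(1+2^{-1/2})\|\sigma-\sigma^\dagger\|_{L^2}\Big).
\]
\end{corollary}

\begin{proof}
Write $f=\sum c_{k,b}\psi_{k,b}$ with $\sum|c_{k,b}|\le A$. Put $f^\dagger=\sum c_{k,b}\psi^\dagger_{k,b}$, where $\psi^\dagger_{k,b}$ are the wavelets of $\sigma^\dagger$. The differences $\psi_{k,b}-\psi^\dagger_{k,b}$ are the wavelets of $\sigma-\sigma^\dagger$, so \eqref{eq:kappabound} gives $\|f-f^\dagger\|_{L^2}\le A(1+2^{-1/2})\|\sigma-\sigma^\dagger\|_{L^2}$. Now apply Theorem~\ref{thm:main} to $\sigma^\dagger$ and $f^\dagger$, using $\|f^\dagger\|_{\LL(\sigma^\dagger)}\le A$.
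\end{proof}

The second term is independent of $N$. In \cite[Corollary~4.2]{HLL}, the corresponding term involves the sum of the absolute values of the coefficients of the $N$th approximant.

\section{Conclusion}\label{sec:conclusion}

The error estimate for wavelet-based networks depends on only two properties of the wavelets: each consists of two nodes, and all have the same norm $\kappa$. One induction then proves it for every square-integrable activation function, and a spline example shows that the dependence on $\kappa$ and $N$ is optimal in general. Whether the wavelets form a frame of $L^2(\RR^d)$ is a separate question, which the estimate does not involve and which we have not considered.

\appendix
\section{Overview of related proofs}

Once the wavelets are normalized, several known arguments for general dictionaries also lead to \eqref{eq:main} without frame theory. We record what each requires, with $B=\kappa\|f\|_{\LL}$ as before.

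\smallskip
\textbf{Orthogonal and rescaled greedy algorithms.}
The proof of DeVore and Temlyakov \cite{DT}, in the form \cite[Theorem~2.1]{BCDD}, also uses \eqref{eq:dual} and the formula for the error of a one-term approximation. It projects $f$ onto the span of all the selected vectors and derives the nonlinear recurrence $a_n\le a_{n-1}(1-a_{n-1}/B^2)$ for the squared errors. A separate induction then solves the recurrence. Petrova \cite{Petrova} replaces the projection by an optimal rescaling and arrives at the same recurrence. In Section~\ref{subsec:proof} no orthogonality of the residual is needed, and the bound simply increases by $B^2$ at each step.

\smallskip
\textbf{Maurey's method.}
Here one chooses $B'>B$ and an expansion of $f$ of normalized mass at most $B'$. One turns it into a probability distribution on signed multiples of the wavelets and averages $N$ independent samples \cite{Pisier,Barron}. A variance computation bounds the squared error by $(B'^2-\|f\|^2)/N$. A further argument is needed to replace $B'$ by $B$ and $N$ by $N+1$. The deterministic proofs of Jones \cite{Jones} and of perceptron type (see \cite{MLVW}) likewise start from a convex hull containing $f$. In Section~\ref{subsec:proof} no expansion is chosen, and $N+1$ comes from the initial value $s_0=0$.

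\smallskip
\textbf{The relaxed greedy algorithm.}
Our approximants $f_n=s_n/(n+1)$ have the form $f_n=\frac{n}{n+1}f_{n-1}+t_ng_n$ with $t_n\in\RR$ and $g_n\in\DD$. This is the iteration of \cite[Theorem~2.2]{BCDD}, with the relaxation parameter shifted by one step and without the demand that $g_n$ be an exact maximizer. The proof there symmetrizes the dictionary, averages over a nearly optimal expansion and passes to a limit. It then solves a recurrence with variable coefficients to bound the squared error by $(B^2-\|f\|^2)/N$. In Section~\ref{subsec:proof}, the inequality $2\langle u,f\rangle\le B^2+m(u)^2$ replaces the first three steps, and working with multiples of $f$ removes the fourth.

\end{document}
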